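# A SHORT PROOF THAT ORTHOMADS IS A VALID MADS INSTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson, Audet, Dennis, and Le Digabel showed that their OrthoMADS algorithm is a valid instance of mesh adaptive direct search (MADS). In particular, when the iterates are bounded, the normalized directions polled at unsuccessful iterations are dense on the unit sphere. We give a short, self-contained proof of their theorem for the unmodified algorithm. The vectors whose Householder reflection sends a coordinate vector into a given open subset of the sphere form an open cone, and every nonempty open cone contains an adjusted Halton direction. These two observations replace the error estimates for normalization and reflection on which the original proof rests.

**Key words.** mesh adaptive direct search, OrthoMADS, Halton sequence, Householder reflection, dense directions

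**AMS subject classifications.** 90C56, 90C30, 65K05

## 1. Introduction

Direct search methods address the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega\subseteq\mathbb R^n,\quad f:\Omega\to\mathbb R\cup\{\infty\},$$

using only values of $f$ and tests of membership in $\Omega$. For the MADS methods of Audet and Dennis [3], the strongest stationarity results require the poll directions to be asymptotically dense. OrthoMADS [1] achieves this deterministically: it rounds a multiple of a centered Halton point [7] to an integer vector, and polls along the columns of the associated scaled Householder matrix [8] and their negatives.

The main theorem of [1], Theorem 3.8, says that these directions meet the requirements of [2, 3] and are dense over the unsuccessful iterations. The density assertion relies on the standing assumption of [3] that the iterates are bounded. Its proof carries an $\varepsilon$-approximation forward through each stage of the construction. Most of the work goes into two estimates, one for the normalization of a rounded vector [1, Proposition 3.4] and one for the perturbation of a reflection [1, Proposition 3.6].

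Later treatments concern other constructions. Van Dyke and Asaki [10] use a QR decomposition, giving up determinism and exact orthogonality. Audet and Hare [4, Theorem 8.6] (see also the survey [6]) prove density for a Householder variant in which a dense sequence of unit vectors is assumed as input. We know of no earlier proof of the full theorem that is simpler than the original.

Our aim is to prove that theorem without either estimate. We work backward from an open target on the sphere. A reflection does not depend on the length of the vector defining it, so the vectors that produce a direction in the target form an open *cone*. To place a rounded vector $\operatorname{round}(\alpha w)$ in a cone, we may divide it by $\alpha$ instead of by its norm, and the error is then at most $1/(2\alpha)$ in each coordinate. No error has to be followed through the reflection.

Section 2 defines the algorithm. Section 3 contains the proof, which quotes no result other than the Chinese remainder theorem. Section 4 compares it with the original.

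**Notation.** The Euclidean and maximum norms are written $\|\cdot\|$ and $\|\cdot\|_\infty$. The coordinate vectors are $e_1,\dots,e_n$, their sum is $e$, the $j$th prime is $p_j$, and $\mathbb N=\{0,1,2,\dots\}$. The operation $\operatorname{round}$ replaces each entry of a vector by the nearest integer, with ties broken away from zero. A *cone* is a set closed under multiplication by positive scalars.

## 2. The MADS algorithm and its OrthoMADS instantiation

The algorithm described here is that of [1], run without a stopping criterion.

Iteration $k$ begins with an incumbent $x_k\in\Omega$ and a *mesh index* $\ell_k\in\mathbb Z$, where $\ell_0=0$. The poll and mesh size parameters are

$$\Delta_k^p=2^{-\ell_k},\qquad \Delta_k^m=\min\{1,4^{-\ell_k}\},\qquad\text{so that}\qquad 2^{|\ell_k|}\Delta_k^m=\Delta_k^p. \tag{1}$$

Trial points belong to the mesh $M_k=V_k+\Delta_k^m\mathbb Z^n$, where $V_k$ is the set of previously evaluated points and $V_0=\{x_0\}$. Here $\mathbb Z^n$ is the set of nonnegative integer combinations of the columns of $D=[I_n\ \ {-I_n}]$. An optional *search* tries finitely many mesh points. The *poll*, which may be skipped after a successful search, tries the points $x_k+\Delta_k^m d$, where $d$ is a column of the matrix $D_k$ defined below.

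If a feasible point with a value smaller than $f(x_k)$ is found, the iteration is *successful*, such a point becomes $x_{k+1}$, and $\ell_{k+1}=\ell_k-1$. Otherwise it is *unsuccessful*, $x_{k+1}=x_k$, and $\ell_{k+1}=\ell_k+1$.

**Halton directions.** For $t\in\mathbb N$ with base $p$ expansion $t=\sum_{r\ge0}a_rp^r$, let $u_{t,p}=\sum_{r\ge0}a_rp^{-r-1}$. Put

$$u_t=(u_{t,p_1},\dots,u_{t,p_n})^T\in[0,1]^n,\qquad w_t=2u_t-e\in[-1,1]^n .$$

**Adjusted Halton directions.** Given $t\ge2$ and $\ell\in\mathbb Z$, call a scalar $\alpha\ge0$ *admissible* if $\|\operatorname{round}(\alpha w_t)\|^2\le2^{|\ell|}$. The vector $q_{t,\ell}\in\mathbb Z^n$ is the longest of the finitely many vectors $\operatorname{round}(\alpha w_t)$ with $\alpha$ admissible. (In [1], $w_t$ is normalized first, which only rescales $\alpha$.) As $\alpha$ increases, each entry of $\operatorname{round}(\alpha w_t)$ can only move away from zero. Hence the longest vector is unique, and

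$$\text{if $\beta$ is admissible, then } q_{t,\ell}=\operatorname{round}(\alpha w_t)\text{ for some }\alpha\ge\beta. \tag{2}$$

**Poll directions.** The *Halton index* starts at $t_0=p_n$, and for $k\ge1$,

$$t_k=\begin{cases}t_0+\ell_k&\text{if }\ell_k=\max_{j\le k}\ell_j,\\[2pt] 1+\max_{j<k}t_j&\text{otherwise.}\end{cases} \tag{3}$$

Since $\ell_0=0$, both cases give $t_k\ge t_0\ge2$. With $q=q_{t_k,\ell_k}$, set

$$H_k=\|q\|^2I_n-2qq^T,\qquad D_k=[H_k\ \ {-H_k}]. \tag{4}$$

## 3. The validity of OrthoMADS

We first study the vectors $q_{t,\ell}$, then identify pairs $(t,\ell)$ that occur at unsuccessful iterations, and finally deduce the theorem.

### 3.1. The adjusted Halton direction $q_{t,\ell}$

The first lemma shows that (4) never degenerates. Its argument is that of [1, Lemma 3.3].

**Lemma 3.1.** *For all $t\ge2$ and $\ell\in\mathbb Z$, the vector $q_{t,\ell}$ is nonzero.*

*Proof.* For a prime $p$, the fractions $u_{t,p}$ and $1-u_{t,p}$ lie in $(0,1)$ and have reduced denominator $p^s$ with $s\ge1$. Neither can therefore equal $u_{t,p'}$ for another prime $p'$, so the entries of $w_t$ have distinct absolute values. Also $w_t\ne0$, because $u_{t,2}=1/2$ only for $t=1$. Thus for $\beta=1/(2\|w_t\|_\infty)$, the vector $\beta w_t$ rounds to some $\pm e_j$. This $\beta$ is admissible, and so $\|q_{t,\ell}\|\ge1$. ∎

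The next proposition contains the only approximation in the proof.

**Proposition 3.2.** *Every nonempty open cone $C\subseteq\mathbb R^n$ contains $q_{t_0+\ell,\ell}$ for all $\ell$ in some infinite arithmetic progression in $\mathbb N$.*

*Proof.* Choose $v\in C\cap[-1,1]^n$, and then an integer $m\ge1$ so large that $C$ contains every $z$ with $\|z-v\|_\infty\le\frac1{2m}+2^{1-m}$.

Prescribing the first $m$ base $p$ digits of $u_{t,p}$ amounts to prescribing $t$ modulo $p^m$. Expand the $j$th entry of $(v+e)/2\in[0,1]^n$ in base $p_j$ as $0.b_0b_1b_2\ldots$, and prescribe its first $m$ digits for $u_{t,p_j}$. By the Chinese remainder theorem, these $n$ conditions hold for all $t$ in one residue class modulo $(p_1\cdots p_n)^m$. For such $t$ we have $\|u_t-(v+e)/2\|_\infty\le2^{-m}$, that is, $\|w_t-v\|_\infty\le2^{1-m}$.

Take any $t$ in this class so large that $\ell=t-t_0$ satisfies $2^\ell\ge nm^2$. The entries of $\operatorname{round}(mw_t)$ lie in $[-m,m]$, so $m$ is admissible. By (2), $q_{t,\ell}=\operatorname{round}(\alpha w_t)$ for some $\alpha\ge m$, and therefore

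$$\Big\|\frac{q_{t,\ell}}{\alpha}-v\Big\|_\infty\le\frac1{2\alpha}+\|w_t-v\|_\infty\le\frac1{2m}+2^{1-m}.$$

Thus $q_{t,\ell}/\alpha\in C$. Since $C$ is a cone, $q_{t,\ell}\in C$. ∎

### 3.2. The unsuccessful iterations

The first assertion below is the usual lattice argument [3, 9], and the second is what rule (3) was designed to achieve [1, section 3.4].

**Lemma 3.3.** *If the iterates are bounded, then $\sup_k\ell_k=\infty$. Whenever $\sup_k\ell_k=\infty$, there is for each $\ell\in\mathbb N$ an unsuccessful iteration $k$ with $(t_k,\ell_k)=(t_0+\ell,\ell)$.*

*Proof.* Suppose that the iterates are bounded and that $\ell_k\le L$ for all $k$, where $L\in\mathbb N$. Every $\Delta_k^m$ is an integer multiple of $4^{-L}$, so by induction all meshes lie in $x_0+4^{-L}\mathbb Z^n$. The iterates therefore take finitely many values. Each success strictly decreases $f$, so there are finitely many successes. Then $\ell_k\to\infty$, a contradiction.

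For the second assertion, let $k+1$ be the first iteration at which the mesh index exceeds $\ell$. The index starts at $0$ and moves by $\pm1$, so iteration $k$ is unsuccessful and $\ell_k=\ell=\max_{j\le k}\ell_j$. Hence $t_k=t_0+\ell$. ∎

### 3.3. The main result

Items (i)–(iv) below are the four properties that constitute Theorem 3.8 of [1]. Limits of sets of directions are taken column by column, as in [5].

**Theorem 3.4.** *OrthoMADS is a valid MADS instance, in the following sense.*

(i) *Each poll direction is a nonnegative integer combination of the columns of $D$.*

(ii) *Each poll point is within distance $\Delta_k^p$ of $x_k$, in both the Euclidean and the maximum norm.*

(iii) *Each $D_k$ is a positive spanning set, and so is the limit of every convergent subsequence of the normalized sets $\overline{D}_k=\{d/\|d\|:d\in D_k\}$.*

(iv) *Suppose that the iterates are bounded or, more generally, that $\liminf_k\Delta_k^m=0$. Then the normalized poll directions of the unsuccessful iterations are dense on the unit sphere. If $n\ge2$, this holds for each of the $2n$ columns of $D_k$ separately.*

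*Proof.* For $v\ne0$, let

$$R(v)=I_n-2\,\frac{vv^T}{\|v\|^2}.$$

This matrix negates $v$ and fixes every vector orthogonal to $v$, so it is orthogonal. It depends continuously on $v$ and is unchanged when $v$ is rescaled. By Lemma 3.1 and (4), with $q=q_{t_k,\ell_k}$,

$$H_k=\|q\|^2R(q),\qquad \overline{D}_k=[R(q)\ \ {-R(q)}]. \tag{5}$$

(i) The entries of $H_k$ in (4) are integers.

(ii) By (5) and (1), each column $d$ of $D_k$ satisfies
$$\|\Delta_k^md\|_\infty\le\|\Delta_k^md\|=\Delta_k^m\|q\|^2\le\Delta_k^m2^{|\ell_k|}=\Delta_k^p.$$

(iii) A limit of orthogonal matrices is orthogonal. By (5), each set in question thus consists of a basis and its negatives, and so positively spans $\mathbb R^n$.

(iv) By Lemma 3.3 and (1), either hypothesis gives $\sup_k\ell_k=\infty$, so every $q_{t_0+\ell,\ell}$ with $\ell\in\mathbb N$ is used at an unsuccessful iteration. If $n=1$, each $\overline{D}_k=\{-1,1\}$ is already the whole sphere. Let $n\ge2$, fix $i\in\{1,\dots,n\}$, and let $O$ be a nonempty relatively open subset of the sphere. By the continuity and scale invariance of $R$, the set

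$$C=\{v\ne0:\ R(v)e_i\in O\}$$

is an open cone. To see that it is nonempty, take $d\in O$ with $d\neq e_i$, and put $v=e_i-d$. Then $\|v\|^2=2-2d_i=2v^Te_i$, so $R(v)e_i=e_i-v=d$.

By Proposition 3.2, $C$ contains some $q_{t_0+\ell,\ell}$. At an unsuccessful iteration $k$ that uses this vector, the $i$th column of $\overline{D}_k$ lies in $O$. This proves density for each of the first $n$ columns, and the remaining columns are their negatives. ∎

## 4. Discussion

The hypothesis in (iv) is also present in [1], where the refinement of the mesh is quoted from [3]. It cannot be dropped: for a nonconstant linear function on $\Omega=\mathbb R^n$, every poll succeeds by (iii), so there are no unsuccessful iterations. As in [1], the density statement concerns all unsuccessful iterations together, not an arbitrary convergent subsequence of them.

Table 1 shows where the proof has become shorter.

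**Table 1.** *Steps of the original proof and their replacements.*

| In [1] | Here |
|---|---|
| Lower bound on the optimal scaling factor (Lemma 3.2) | A fixed integer $m$ is admissible for large $\ell$ |
| Error estimate for a normalized rounded vector (Proposition 3.4) | Not needed, since $q$ is divided by $\alpha$ |
| Perturbation expansion of a Householder column (Proposition 3.6) | Not needed, since $C$ is a nonempty open cone |
| Three successive density results (Propositions 3.1, 3.7, 3.6) | One statement about cones (Proposition 3.2) |
| Determinant argument for limits, deferred to [2] | A limit of orthogonal matrices is orthogonal |

Several ingredients are inherited. Besides Lemmas 3.1 and 3.3, the digit argument is the standard one for Halton's sequence [7] and is indicated in [1, Proposition 3.1]. The vector $e_i-d$ is the classical choice of Householder [8] and appears, normalized, in [1, Proposition 3.6]. Our contribution is to join these ingredients through the cone $C$, which removes the estimates between them.

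The argument also gives slightly more than density. Under the hypothesis of (iv), each nonempty open subset of the sphere receives a normalized poll direction along a whole arithmetic progression of mesh indices. Covering the sphere by finitely many open caps of diameter less than $\varepsilon$ therefore yields an integer $N$, depending only on $n$ and $\varepsilon$, with the following property. For any $N$ consecutive values of $\ell\in\mathbb N$, the normalized directions of the unsuccessful iterations supplied by Lemma 3.3 come within $\varepsilon$ of every unit vector.
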